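\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Strategyproof and Pareto Optimal Cake Cutting\\ for Hungry Agents Is Winner-Take-All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine all strategyproof and Pareto optimal cake cutting algorithms for any number of agents whose value densities are piecewise constant and positive. At every profile, such an algorithm hands the whole cake to one agent, and no agent's report affects whether he is that agent. Conversely, every algorithm of this form has both properties. The result covers randomized algorithms that are strategyproof in expectation and Pareto optimal ex ante, and it assumes no symmetry, continuity or non-bossiness. The case of two agents is a theorem of Schummer. Our proof uses the Hales--Jewett theorem to find an efficient, budget-balanced auction inside any algorithm that ever divides the cake, and then shows that this auction cannot be strategyproof. The characterization extends to every larger domain of strictly monotone valuations, additive or not. For a fixed number of agents and values in $[1,2]$, approximate versions hold when the two properties are slightly relaxed, and when the cake is replaced by sufficiently many goods.
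\end{abstract}

\section{Introduction}

In cake cutting, a heterogeneous divisible resource is shared among $n$ agents who report how much they value its parts. Three things are usually asked of an algorithm: that it is fair, that it is Pareto optimal, and that truthful reporting is a dominant strategy. Aziz and Ye~\cite{AY} asked which combinations of these goals can be met. For piecewise uniform valuations, all three can~\cite{CLPP,AY}. For piecewise constant valuations, fairness can be combined with Pareto optimality or, using randomization, with strategyproofness.

The remaining pair is the subject of this paper: \emph{which algorithms are both strategyproof and Pareto optimal?} Aziz and Ye answer that only dictatorships are, and derive one of their impossibility theorems from this. The result they cite, due to Schummer~\cite{Sch97}, concerns two agents. With three agents there are other algorithms, since one agent can decide which of the other two gets the cake (Example~\ref{ex:three}). With four agents, everybody can have a chance of getting it~\cite{KO}.

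These examples are still as unfair as a dictatorship, and the real question is whether the cake can ever be \emph{divided}. In exchange economies this question goes back to Hurwicz~\cite{Hur} and Zhou~\cite{Zhou}. Momi~\cite{Momi17,Momi20} answered it for smooth, strictly convex preferences. For additive preferences and many agents, the results we know need a further axiom, such as equal treatment of equals~\cite{CT}. Without one, an agent who changes his report may rearrange everybody else's pieces, and the two-agent arguments no longer apply.

We answer the question for cake cutting with no further axiom. An agent is \emph{hungry} if his value density is positive everywhere. An algorithm is \emph{winner-take-all} if at each profile there is an agent, the winner, who gets the whole cake with probability one. It is \emph{impartial} if a winner remains the winner whatever he reports. For randomized algorithms, strategyproofness and Pareto optimality refer to expected values throughout. Our main results are the following.

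\begin{theorem}\label{th:main}
For any $n\ge2$ agents with hungry piecewise constant valuations, a deterministic or randomized algorithm is strategyproof and Pareto optimal if and only if it is an impartial winner-take-all algorithm.
\end{theorem}

So every requirement under which two hungry agents get something, even at a single profile, is incompatible with these two properties. The conclusion survives both restricting and enlarging the class of valuations.

\begin{theorem}\label{th:domain}
For every $n\ge2$ and $\varepsilon\in(0,1]$ there is a finite set $\Lambda\subset[1,1+\varepsilon]$ with the following property. The characterization of Theorem~\ref{th:main} holds on every domain of strictly monotone, not necessarily additive, valuations that contains all piecewise constant valuations with densities in $\Lambda$.
\end{theorem}

The conclusion also survives, approximately, if the two properties hold only up to a small additive error $\delta$, or if the algorithm knows the possible breakpoints in advance.

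\begin{theorem}\label{th:approx}
For every $n\ge2$ and $\sigma\in(0,1)$ there is a $\delta>0$ with the following property. For piecewise constant valuations with densities in $[1,2]$, every $\delta$-strategyproof and $\delta$-Pareto optimal algorithm gives, at every profile, some agent a piece of expected length at least $1-\sigma$.
\end{theorem}

\begin{theorem}\label{th:goods}
For every $n\ge2$ and $\sigma\in(0,1)$ there is an $m_0$ with the following property. For $m\ge m_0$ divisible goods in unit supply and additive values in $[1,2]$, every strategyproof and Pareto optimal algorithm gives, at every profile, some agent at least $(1-\sigma)m$ units.
\end{theorem}

All four theorems follow from one finite statement, Proposition~\ref{prop:finite}. Its proof does not try to stop agents from influencing each other's pieces. It uses Ramsey theory to find a family of profiles on which that influence is too regular to help. Table~\ref{tab} compares the results with earlier ones.

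\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Valuations & Agents & What is possible & Reference\\
\midrule
Piecewise uniform & any & envy-freeness & \cite{CLPP,AY}\\
Hungry piecewise constant & two & dictatorship only & \cite{Sch97}\\
Hungry piecewise constant & any & no equal treatment of equals & \cite{CT}\\
Hungry piecewise constant & any & winner-take-all only & Theorem~\ref{th:main}\\
Strictly monotone & any & winner-take-all only & Theorem~\ref{th:domain}\\
\bottomrule
\end{tabular}
\medskip
\caption{Strategyproof and Pareto optimal algorithms. The results of \cite{Sch97,CT} are stated for linear preferences over finitely many goods.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Cake cutting setting}

The cake is $[0,1]$ and the agents are $N=\{1,\dots,n\}$. A \emph{piece} is a finite union of intervals, and $\len(X)$ is its length. We identify pieces that differ in finitely many points. An \emph{allocation} is a tuple $(X_1,\dots,X_n)$ of disjoint pieces. A \emph{domain} is a set of valuations, and a \emph{profile} lists one valuation from the domain for each agent. An \emph{algorithm} maps each profile to a lottery over allocations. Deterministic algorithms are a special case, and we make no assumption about running time.

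\subsection{Valuation functions}

A \emph{piecewise constant} valuation is given by a density $v\ge0$ that is constant on each of finitely many intervals covering the cake. The value of a piece is $v(X)=\int_Xv$. The valuation is \emph{hungry} if $v>0$, and \emph{piecewise uniform} if $v$ takes only one nonzero value.

More generally, a real-valued function $V$ on pieces is \emph{strictly monotone} if $V(X)<V(Y)$ whenever $X\subset Y$ and $\len(X)<\len(Y)$. Hungry piecewise constant valuations are strictly monotone. Agents compare lotteries by expected value, which we assume to be defined.

\subsection{Properties of algorithms}

An algorithm is \emph{strategyproof} if no agent can increase his expected value by changing his report. It is \emph{Pareto optimal} if at no profile does another lottery give every agent at least the same expected value and some agent more. With piecewise constant valuations, every lottery can be replaced by one allocation with the same values, so this is the usual notion for deterministic algorithms. With strictly monotone valuations, a Pareto optimal algorithm allocates the whole cake with probability one.

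An algorithm is \emph{$\delta$-strategyproof} if no misreport gains more than $\delta$. It is \emph{$\delta$-Pareto optimal} if no lottery increases every agent's expected value by more than $\delta$.

An algorithm is \emph{group-strategyproof} if no coalition can misreport so that none of its members loses and one gains. It is \emph{non-bossy} if a change of report that leaves the agent's own random piece unchanged also leaves the others' unchanged. It is a \emph{dictatorship} if it is winner-take-all and the winner is always the same.

\begin{example}[An impartial algorithm that is not a dictatorship]\label{ex:three}
There are three hungry agents. Agent 1 gets the cake if agent 3 weakly prefers its left half to its right half, and agent 2 gets it otherwise. The algorithm is strategyproof and Pareto optimal. The idea is due to Satterthwaite and Sonnenschein~\cite{SS}.
\end{example}

\section{A detour to auctions and Ramsey theory}\label{sec:detour}

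Suppose that $q\ge2$ bidders with values in $[0,1]$ compete for one item. The item must go to a highest bidder, and the payments must sum to zero. It is classical that this cannot be done strategyproofly~\cite{GL,Wal}. We recall the argument, because we will need a version of it with error terms.

For a set $S$ of bidders, let $U_i(S)$ be the utility of bidder $i$ when the members of $S$ have value 1 and the others have value 0. For a function $F$ on sets of bidders, write
\[
\Delta F=\sum_S(-1)^{q-|S|}F(S).
\]
Efficiency and budget balance give $\sum_iU_i(S)=\ind{S\ne\emptyset}$, so $\sum_i\Delta U_i=(-1)^{q-1}$. Strategyproofness implies that the derivative of a bidder's utility in his own value is his share of the item. Hence $U_i(S\cup\{i\})-U_i(S)=\ind{S=\emptyset}$ for $i\notin S$, and so $\Delta U_i=(-1)^{q-1}$ for \emph{each} $i$. This forces $q=1$.

We would like a small piece of cake to be the item and the rest to be the money. Pareto optimality does make an allocation maximize a weighted sum of values. However, the weights and the set of agents who get cake may change from one profile to the next. To keep them fixed we use the following theorem.

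Let $\Sigma$ be a finite alphabet. A \emph{line} in $\Sigma^M$ is given by a nonempty set $J$ of positions and a fixed letter at each position outside $J$. It consists of the $|\Sigma|$ words that have these fixed letters and one common letter at all positions in $J$.

\begin{theorem}[Hales and Jewett~\cite{HJ}]\label{th:HJ}
For every finite $\Sigma$ and every $r$ there is an $M$ such that every colouring of $\Sigma^M$ with $r$ colours has a line whose words all have the same colour.
\end{theorem}

In our application a position is a small part of the cake, and a letter lists the values of all agents for that part. The letters on a line then run through all the bid profiles of an auction for the parts in $J$.

\section{A finite impossibility result}\label{sec:finite}

\subsection{Tables}

We first isolate the information about an algorithm that the proof uses. Let $\mathcal I$ be a finite partition of the cake into intervals. Let $T$ be a finite set of \emph{test valuations}, each with a density in $[1,2]$ that is constant on every $I\in\mathcal I$. We write $t_i(I)$ for the density of $t_i\in T$ on $I$. An extra symbol $*$ stands for an agent's original report.

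A \emph{table} assigns to each $t\in(T\cup\{*\})^n$ numbers $x_{iI}(t)\ge0$ with $\sum_ix_{iI}(t)=\len(I)$ for all $I\in\mathcal I$. We say that agent $i$ \emph{holds} $x_{iI}(t)$ of $I$, and we put $\ell_i(t)=\sum_Ix_{iI}(t)$. A table is \emph{valid} if the following conditions hold whenever $t'$ is obtained from $t$ by replacing $t_i$ with a test valuation.
\begin{enumerate}
\item[(T1)] If $t_i\in T$, then $\sum_It_i(I)\,x_{iI}(t)\ge\sum_It_i(I)\,x_{iI}(t')$.
\item[(T2)] If $t_i=*$, then $\ell_i(t')\ge\ell_i(t)/2$ and $1-\ell_i(t')\ge(1-\ell_i(t))/2$.
\item[(T3)] The agents who report test valuations at $t$ cannot redistribute what they hold so that none of them loses and one gains.
\end{enumerate}

Given an algorithm and a profile $v$, its \emph{table at $v$} records the expected lengths that the agents get in each interval when $*$ in coordinate $i$ is read as $v_i$.

\begin{lemma}\label{lem:table}
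Consider a strategyproof and Pareto optimal algorithm on a domain of piecewise constant valuations that have densities in $[1,2]$ and include $T$. Its table at any profile is valid.
\end{lemma}

\begin{proposition}\label{prop:finite}
For every $n\ge2$ and $\varepsilon\in(0,1]$ there is a finite set $\Lambda\subset[1,1+\varepsilon]$ with the following property. For every $\theta\in(0,1)$ there are $\mathcal I$ and $T$, with all test densities in $\Lambda$, such that in every valid table at most one agent has $\ell_i(*,\dots,*)\ge\theta$.

For all $m$ larger than a bound depending only on $n,\varepsilon,\theta$, the endpoints of $\mathcal I$ can be chosen to be multiples of $1/m$.
\end{proposition}

\subsection{The test valuations}

Put
\[
L=(n+1)2^{n+1},\qquad G=(n+1)^2,\qquad \rho_0=0,\qquad \rho_g=\varepsilon(3L)^{g-G}\quad(1\le g\le G),
\]
and let $\Lambda=\{1+\rho_gz/L:1\le g\le G,\ 0\le z\le L,\ z\in\mathbb Z\}$. The alphabet $\Sigma$ consists of all maps from $\{1,\dots,G\}\times N$ to $\{0,\dots,L\}$. Let $M$ be given by Theorem~\ref{th:HJ} for $\Sigma$ and
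\[
r=G\cdot4^n\cdot2^{n^2G^2(L+1)^2}
\]
colours. None of these choices depends on $\theta$.

Starting from $\theta_0=\theta$, choose for $g=1,\dots,G$
\[
\mu_g\in\Big[\frac{\theta_{g-1}}{8M},\frac{\theta_{g-1}}{4M}\Big],\qquad\text{and put}\qquad\theta_g=\frac{\mu_g\rho_g}{4nL}.
\]
\emph{Layer $g$} consists of $M$ intervals $I_{g,1},\dots,I_{g,M}$, each of length $\mu_g$. These choices give
\begin{equation}\label{eq:scales}
\theta_g\le\frac{\theta_{g-1}}{2n}\qquad\text{and}\qquad\sum_{h\ge g}M\mu_h\le\frac{\theta_{g-1}}2 .
\end{equation}
In particular the layers fit side by side, starting at 0, and leave a final interval $I_0$. All these intervals together form $\mathcal I$.

A test valuation has density 1 on $I_0$, and on each $I_{g,j}$ it has a density $1+\rho_gz/L$ with $z\in\{0,\dots,L\}$. A word $\omega\in\Sigma^M$ gives each agent $i$ the test valuation $w_i^\omega$ that uses $z=\omega_j(g,i)$ on $I_{g,j}$.

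Later layers are thus much shorter, but allow a much wider range of densities. For a suitable $g$, every agent will hold either too little to affect an auction in layer $g$, or so much that he competes in it on almost equal terms.

\subsection{Finding the auction}

For the three lemmas below, suppose that in some valid table two agents have $\ell_i(*,\dots,*)\ge\theta$. We cannot simply let everybody switch to a test valuation, since an agent who holds nothing might thereby make somebody else the winner. We therefore switch only agents who hold a substantial amount.

\begin{lemma}\label{lem:gap}
For every word $\omega$ there are sets $P\subseteq B\subseteq N$ with $|P|\ge2$ and an index $g\in\{1,\dots,G\}$ with the following property. At the profile $t$ with $t_i=w_i^\omega$ for $i\in B$ and $t_i=*$ otherwise,
\[
\ell_i(t)\ge\theta_{g-1}\quad\text{for }i\in P,\qquad\ell_i(t)\le\theta_g\quad\text{for }i\notin P.
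\]
\end{lemma}

Next we colour each word by $B$, $P$, $g$ and a finite description of the weights that support the allocation. A line of one colour gives the auction.

\begin{lemma}\label{lem:auction}
There are an index $g$, a set $P$ of at least two agents, a nonempty union $Y$ of intervals of layer $g$, weights $\lambda_i\in[1,1+\rho_{g-1}]$ for $i\in P$, and profiles $t^z$ for $z\in\{0,\dots,L\}^P$, such that the following hold for all $z$.
\begin{enumerate}
\item[(a)] For $i\in P$, the report $t_i^z$ is a test valuation. Its density is $1+\rho_gz_i/L$ on $Y$ and does not depend on $z$ outside $Y$. The reports of the agents outside $P$ do not depend on $z$.
\item[(b)] The agents outside $P$ together hold at most $n\theta_g$.
\item[(c)] An agent $i\in P$ holds part of $I\in\mathcal I$ only if $\lambda_it_i^z(I)\ge\lambda_kt_k^z(I)$ for all $k\in P$.
\end{enumerate}
\end{lemma}

Condition (c) makes the auction efficient, with the same weights for all bids. Condition (b) makes it almost budget-balanced. The argument of Section~\ref{sec:detour} then applies.

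\begin{lemma}\label{lem:contra}
No family of profiles as in Lemma~\ref{lem:auction} satisfies \textup{(T1)}.
\end{lemma}

This contradiction proves Proposition~\ref{prop:finite}. The details are in the appendix.

\section{Impossibility results}

Lemma~\ref{lem:table} and Proposition~\ref{prop:finite} show that the cake is never divided when all densities lie in $\Lambda$. The next lemma transfers this to larger domains, which gives Theorems~\ref{th:main} and~\ref{th:domain}.

\begin{lemma}\label{lem:reduce}
Let $\mathcal D_0$ be a nonempty domain of hungry piecewise constant valuations, and let $\mathcal D\supseteq\mathcal D_0$ be a domain of strictly monotone valuations. If every strategyproof and Pareto optimal algorithm on $\mathcal D_0$ is winner-take-all, then so is every such algorithm on $\mathcal D$.
\end{lemma}

An algorithm for all piecewise constant valuations is in particular an algorithm for the hungry ones. We obtain the following consequences.

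\begin{corollary}\label{cor}
Let $n\ge2$, and consider a strategyproof and Pareto optimal algorithm for piecewise constant valuations.
\begin{enumerate}
\item[(i)] At every hungry profile, $n-1$ agents get nothing.
\item[(ii)] If the algorithm is group-strategyproof or non-bossy, then it is a dictatorship on hungry profiles.
\end{enumerate}
\end{corollary}

Part (i) rules out proportionality, any positive fraction of it, and proportionality for unequal positive claims. It also rules out individual rationality as soon as two agents have private endowments of positive length. In particular, it proves for every $n$ the impossibility of strategyproofness, Pareto optimality and proportionality stated in~\cite{AY}. Part (ii) gives two conditions under which the dictatorship statement of~\cite{AY} is correct.

\begin{remark}
Two hypotheses of Theorem~\ref{th:main} cannot be dropped. If densities may vanish, a dictator can leave the parts he does not want to somebody else. If Pareto optimality is only required of each realized allocation, the winner can be drawn at random.
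\end{remark}

\section{Extensions}

\subsection{Approximate strategyproofness and Pareto optimality}

A table consists of finitely many bounded numbers. Its size depends on $n$, $\varepsilon$ and $\theta$, but not on the original reports, however many breakpoints these have. The tables of better and better approximate algorithms therefore have a convergent subsequence, and its limit is valid. This gives Theorem~\ref{th:approx}, with one $\delta$ for all profiles.

\subsection{Finitely many goods}

If the breakpoints are restricted to multiples of $1/m$, the cake becomes a set of $m$ divisible goods. Equivalently, there are $m$ indivisible goods, and the algorithm chooses a lottery. For large $m$ the test valuations fit into this model, which gives Theorem~\ref{th:goods}. The conclusion is only approximate here, because a fixed grid cannot accommodate the layers for arbitrarily small $\theta$.

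\section{Related work and discussion}

Hurwicz~\cite{Hur} showed that strategyproofness, Pareto optimality and individual rationality conflict in two-agent exchange economies. Zhou~\cite{Zhou} showed that with two agents the first two properties already force a dictatorship. Schummer~\cite{Sch97} proved the same for linear preferences, and later studied approximate strategyproofness for two agents~\cite{Sch04}.

For more agents, Serizawa and Weymark~\cite{SW} showed that no positive minimum consumption can be guaranteed. Kato and Ohseto~\cite{KO} found algorithms in which every agent sometimes gets everything, and conjectured that somebody always does. Momi proved this for smooth, strictly convex preferences over finitely many goods, first with many goods~\cite{Momi17} and then in general~\cite{Momi20}. His theorems are the closest in form to ours. They do not imply it, because an algorithm for additive valuations need not extend to strictly convex preferences. Impartial selection of a single winner was studied by Holzman and Moulin~\cite{HM}.

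For linear preferences and any number of agents, Cho and Thomson~\cite{CT} showed that strategyproofness and Pareto optimality exclude equal treatment of equals. Bei et al.~\cite{BTWY} describe a manuscript of Garg and Psomas~\cite{GP} that obtains serial dictatorships for lotteries over indivisible items. We know it only from that description. By Example~\ref{ex:three}, such a conclusion requires two agents or a further axiom.

Within cake cutting, randomization makes strategyproofness compatible with fairness~\cite{CLPP,MT,AY}, while no deterministic algorithm is both strategyproof and proportional~\cite{BST}. The Partial Allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG} gives every agent a $1/e$ fraction of his value in the equal-income market equilibrium, and it has a randomized version for cake~\cite{BTWY}. It does so by discarding resources. Theorem~\ref{th:approx} shows that, for each $n$, a loss of efficiency bounded away from zero is unavoidable for any strategyproof algorithm that shares the cake substantially.

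Two ingredients of our proof are borrowed. The alternating sum comes from the literature on budget balance~\cite{GL,Wal}. The observation that an agent with neither nothing nor everything keeps that status under any report is standard in the work on exchange economies cited above. The new steps are the layered test valuations and the use of the Hales--Jewett theorem to fix the participants and their weights.

\section{Conclusion}

For hungry agents, strategyproofness and Pareto optimality leave no freedom beyond the choice of who gets everything. Three questions are not settled here. We do not describe the outcomes at profiles where densities vanish. We do not obtain an exact characterization for a fixed number of goods. Finally, our $m_0$ depends on a Hales--Jewett number and our $\delta$ comes from compactness, so neither is of practical size. It would be valuable to know how much efficiency a fair and strategyproof algorithm must really lose.

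\begin{thebibliography}{99}
\bibitem{AY} H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. arXiv:1307.2908, 2013.
\bibitem{BTWY} X. Bei, B. Tao, J. Wu and M. Yang. The incentive guarantees behind Nash welfare in divisible resources allocation. arXiv:2308.08903, 2023.
\bibitem{BST} X. Bu, J. Song and B. Tao. On existence of truthful fair cake cutting mechanisms. \emph{Artificial Intelligence}, 2023.
\bibitem{CLPP} Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia. Truth, justice, and cake cutting. \emph{Games and Economic Behavior}, 2013.
\bibitem{CT} W. J. Cho and W. Thomson. Strategy-proofness in private good economies with linear preferences: an impossibility result. \emph{Games and Economic Behavior}, 2023.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division. In \emph{Proc. ACM EC}, 2013.
\bibitem{GP} R. Garg and A. Psomas. Efficient mechanisms without money: randomization does not let you escape from dictatorships. Manuscript, 2022.
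\bibitem{GL} J. Green and J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.
\bibitem{HJ} A. W. Hales and R. I. Jewett. Regularity and positional games. \emph{Transactions of the American Mathematical Society}, 1963.
\bibitem{HM} R. Holzman and H. Moulin. Impartial nominations for a prize. \emph{Econometrica}, 2013.
\bibitem{Hur} L. Hurwicz. On informationally decentralized systems. In \emph{Decision and Organization}. North-Holland, 1972.
\bibitem{KO} M. Kato and S. Ohseto. Toward general impossibility theorems in pure exchange economies. \emph{Social Choice and Welfare}, 2002.
\bibitem{Momi17} T. Momi. Efficient and strategy-proof allocation mechanisms in economies with many goods. \emph{Theoretical Economics}, 2017.
\bibitem{Momi20} T. Momi. Efficient and strategy-proof allocation mechanisms in many-agent economies. \emph{Social Choice and Welfare}, 2020.
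\bibitem{MT} E. Mossel and O. Tamuz. Truthful fair division. In \emph{Proc. SAGT}, 2010.
\bibitem{SS} M. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 1981.
\bibitem{Sch97} J. Schummer. Strategy-proofness versus efficiency on restricted domains of exchange economies. \emph{Social Choice and Welfare}, 1997.
\bibitem{Sch04} J. Schummer. Almost-dominant strategy implementation: exchange economies. \emph{Games and Economic Behavior}, 2004.
\bibitem{SW} S. Serizawa and J. A. Weymark. Efficient strategy-proof exchange and minimum consumption guarantees. \emph{Journal of Economic Theory}, 2003.
\bibitem{Wal} M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 1980.
\bibitem{Zhou} L. Zhou. Inefficiency of strategy-proof allocation mechanisms in pure exchange economies. \emph{Social Choice and Welfare}, 1991.
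\end{thebibliography}

\appendix

\section*{Proof of Lemma~\ref{lem:table}}

\begin{proof}
The whole cake is allocated, so the expected lengths form a table. Condition (T1) is strategyproofness.

For (T2), let $X$ and $X'$ be the random pieces of agent $i$ at $t$ and $t'$. An agent with valuation $t_i'$ does not gain by reporting $v_i$, so
\[
2\ell_i(t')\ge\E\int_{X'}t_i'\ge\E\int_Xt_i'\ge\ell_i(t).
\]
An agent with valuation $v_i$ does not gain by reporting $t_i'$. Passing to complements,
\[
2(1-\ell_i(t'))\ge\E\int_{[0,1]\setminus X'}v_i\ge\E\int_{[0,1]\setminus X}v_i\ge1-\ell_i(t).
\]

For (T3), a redistribution specifies, for each $I$, the proportions in which the agents with test valuations share their joint holding in $I$. Apply these proportions in every realization of the lottery, and let the other agents keep their pieces. A violation of (T3) then becomes a Pareto improvement.\qed
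\end{proof}

\section*{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Start with $B=\emptyset$, $t=(*,\dots,*)$ and $h=0$. We maintain the invariant that at least two agents have $\ell_i(t)\ge\theta_h$. It holds initially by assumption.

In each round, consider the $n+1$ disjoint open intervals $(\theta_g,\theta_{g-1})$ for $g=h+1,\dots,h+n+1$. One of them contains none of the $n$ numbers $\ell_i(t)$. Fix such a $g$, and let $P=\{i:\ell_i(t)\ge\theta_{g-1}\}$. Then $\ell_i(t)\le\theta_g$ for $i\notin P$, and $|P|\ge2$ because $\theta_{g-1}\le\theta_h$. If $P\subseteq B$, we stop.

Otherwise choose $i\in P\setminus B$, add him to $B$, and replace his report $*$ by $w_i^\omega$. Before this change, both $\ell_i$ and $1-\ell_i$ were at least $\theta_{g-1}$, since $P$ has another member. By (T2), both are at least $\theta_{g-1}/2$ after it. So agent $i$ and some other agent now each hold at least $\theta_{g-1}/(2n)$, which is at least $\theta_g$ by~\eqref{eq:scales}. Set $h=g$ and begin the next round.

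Every round except the last enlarges $B$, so there are at most $n+1$ rounds. Each raises the index by at most $n+1$. Hence all indices used are at most $G=(n+1)^2$.\qed
\end{proof}

\section*{Proof of Lemma~\ref{lem:auction}}

\begin{proof}
For each word $\omega$, fix $B$, $P$, $g$ and the profile $t$ given by Lemma~\ref{lem:gap}.

\emph{Weights.} The value vectors that the members of $B$ can reach by redistributing their holdings form a convex set. By (T3) and the separating hyperplane theorem, there are weights $\lambda_i\ge0$ for $i\in B$, not all zero, for which the current holdings maximize the weighted sum of values. So $i\in B$ holds part of $I$ only if $\lambda_it_i(I)=\max_{k\in B}\lambda_kt_k(I)$. This maximum is positive, and hence $\lambda_i>0$ for all $i\in P$. Scale the weights so that $\min_{i\in P}\lambda_i=1$.

By~\eqref{eq:scales}, each $i\in P$ holds more than the total length of layers $g,\dots,G$. He therefore holds part of an interval $I$ that is either $I_0$ or in a layer before $g$. All test densities on $I$ lie in $[1,1+\rho_{g-1}]$. So for every $k\in P$,
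\[
\lambda_k\le\lambda_kt_k(I)\le\lambda_it_i(I)\le\lambda_i(1+\rho_{g-1}).
\]
Choosing $i$ with $\lambda_i=1$ shows that $\lambda_k\in[1,1+\rho_{g-1}]$ for all $k\in P$.

\emph{Colours.} The colour of $\omega$ consists of $B$, $P$, $g$ and the truth values of all the inequalities
\[
\lambda_ia\ge\lambda_kb\qquad(i,k\in P,\ a,b\in\Lambda).
\]
As $|\Lambda|\le G(L+1)$, there are at most $r$ colours. By Theorem~\ref{th:HJ} there is a line of one colour. Let $J$ be its set of variable positions, let $B,P,g$ be the common data of its words, and put $Y=\bigcup_{j\in J}I_{g,j}$.

\emph{The auction.} For $z\in\{0,\dots,L\}^P$, take the letter that maps $(g,i)$ to $z_i$ for $i\in P$ and maps all other pairs to 0. Let $t^z$ be the profile fixed above for the word of the line with this letter. At each $t^z$ the agents outside $B$ report $*$, and the agents in $B$ report the test valuations given by the word. This gives (a). Lemma~\ref{lem:gap} gives (b).

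Finally, let $\lambda$ be the weights of any one word on the line. Condition (c) holds at $t^z$ with the weights of its own word. It involves only inequalities that are recorded in the colour, so it also holds with $\lambda$.\qed
\end{proof}

\section*{Proof of Lemma~\ref{lem:contra}}

\begin{proof}
Write $\rho=\rho_g$, $\mu=\len(Y)\ge\mu_g$ and $q=|P|$. The choice of parameters gives
\begin{equation}\label{eq:small}
2\rho_{g-1}<\frac\rho L\le\frac1L,\qquad4n\theta_g\le\frac{\mu\rho}L .
\end{equation}
For $i\in P$, let $U_i(z)=\sum_It_i^z(I)\,x_{iI}(t^z)$ be his value at $t^z$, and let $y_i(z)$ be the length that he holds in $Y$. For $S\subseteq P$, let $z^S$ have coordinates $L$ on $S$ and 0 elsewhere, and put
\[
F(S)=\sum_{i\in P}\lambda_iU_i(z^S).
\]
We estimate $\Delta F=\sum_{S\subseteq P}(-1)^{q-|S|}F(S)$ in two ways.

Since densities are at most 2, the weighted density of $i\in P$ on $Y$ satisfies
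\begin{equation}\label{eq:bid}
1+\frac{\rho z_i}L\ \le\ \lambda_i\Big(1+\frac{\rho z_i}L\Big)\ \le\ 1+\frac{\rho z_i}L+2\rho_{g-1}.
\end{equation}
By~\eqref{eq:small} and (c), it follows that
\begin{equation}\label{eq:lose}
y_i(z)=0\quad\text{whenever }z_i<z_k\text{ for some }k\in P.
\end{equation}

\emph{First estimate: efficiency.} At $z^S$, let $p=\max_{i\in P}\lambda_it_i^{z^S}$, a function on the cake that is bounded by 4. By (c), each part held by a member of $P$ contributes its integral of $p$ to $F(S)$. By (b), the remaining parts have total length at most $n\theta_g$. Hence
\[
\int_0^1p-4n\theta_g\le F(S)\le\int_0^1p .
\]
Outside $Y$, the function $p$ does not depend on $S$. On $Y$, it exceeds $1+\rho\ind{S\ne\emptyset}$ by an amount in $[0,2\rho_{g-1}]$, by~\eqref{eq:bid}. Using~\eqref{eq:small}, there is a constant $c$ such that
\[
\big|F(S)-c-\mu\rho\,\ind{S\ne\emptyset}\big|\le\frac{\mu\rho}L\qquad\text{for all }S\subseteq P.
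\]
The operator $\Delta$ sends constants to 0 and sends $\ind{S\ne\emptyset}$ to $(-1)^{q-1}$. Therefore
\begin{equation}\label{eq:first}
\big|\Delta F-(-1)^{q-1}\mu\rho\big|\le2^q\,\frac{\mu\rho}L .
\end{equation}

\emph{Second estimate: strategyproofness.} Let $z_i<L$, and let $z'$ be obtained from $z$ by raising $z_i$ by one. By (a), the profiles $t^z$ and $t^{z'}$ differ only in the report of agent $i$, whose density rises by $\rho/L$ on $Y$. Applying (T1) in both directions gives
\begin{equation}\label{eq:step}
\frac\rho L\,y_i(z)\le U_i(z')-U_i(z)\le\frac\rho L\,y_i(z').
\end{equation}
For $S\subseteq P\setminus\{i\}$, put $D_i(S)=U_i(z^{S\cup\{i\}})-U_i(z^S)$. We bound it by summing~\eqref{eq:step} over the $L$ steps from $z_i=0$ to $z_i=L$.

If $S\ne\emptyset$, then $y_i=0$ as long as $z_i<L$, by~\eqref{eq:lose}. So $0\le D_i(S)\le\mu\rho/L$.

If $S=\emptyset$, then for $z_i\ge1$ no other member of $P$ holds any of $Y$, again by~\eqref{eq:lose}. Thus $y_i\ge\mu-n\theta_g\ge\mu(1-1/L)$ for $z_i\ge1$, and
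\[
\mu\rho\,(1-1/L)^2\le D_i(\emptyset)\le\mu\rho .
\]
Since $1\le\lambda_i\le1+1/L$, in both cases
\[
\big|\lambda_iD_i(S)-\mu\rho\,\ind{S=\emptyset}\big|\le\frac{2\mu\rho}L .
\]
Pairing each $S\subseteq P\setminus\{i\}$ with $S\cup\{i\}$ in the terms that involve $U_i$, we have
\[
\Delta F=\sum_{i\in P}\ \sum_{S\subseteq P\setminus\{i\}}(-1)^{q-1-|S|}\lambda_iD_i(S).
\]
The double sum has $q2^{q-1}$ terms, so
\begin{equation}\label{eq:second}
\big|\Delta F-q(-1)^{q-1}\mu\rho\big|\le q2^q\,\frac{\mu\rho}L .
\end{equation}

Together, \eqref{eq:first} and~\eqref{eq:second} give $q-1\le(q+1)2^q/L\le1/2$. This contradicts $q\ge2$.\qed
\end{proof}

\section*{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Take $\Lambda$, $\mathcal I$ and $T$ from Section~\ref{sec:finite}. If two agents had $\ell_i(*,\dots,*)\ge\theta$ in a valid table, Lemma~\ref{lem:auction} would give a family of profiles that contradicts Lemma~\ref{lem:contra}.

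For the last claim, note that $\theta_g\ge\theta_{g-1}\rho_g/(32nLM)$ whichever $\mu_g$ is chosen. So the ranges from which $\mu_1,\dots,\mu_G$ are chosen have lengths bounded below by a positive number that depends only on $n,\varepsilon,\theta$. For all sufficiently large $m$, each range contains a multiple of $1/m$.\qed
\end{proof}

\section*{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
Let $f$ be strategyproof and Pareto optimal on $\mathcal D$. Call a profile \emph{divided} if $f$ gives at least two agents positive expected length. Since the whole cake is allocated, a profile that is not divided has a winner. Suppose that a divided profile exists.

Consider an agent with positive expected length at a divided profile. If he changes his report, the profile remains divided. Indeed, if he got nothing after the change, then an agent with the new valuation would gain by reporting the old one. If he got everything, then an agent with the old valuation would gain by reporting the new one.

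Choose a divided profile $v$ for which the set $A=\{i:v_i\in\mathcal D_0\}$ is as large as possible. For $w\in\mathcal D_0^n$, let $f'(w)$ be the outcome of $f$ when the agents in $A$ report as in $w$ and the others report as in $v$. Whenever this profile is divided, the agents outside $A$ get nothing. Otherwise one of them could switch to a valuation in $\mathcal D_0$, giving a divided profile with a larger set $A$.

The algorithm $f'$ on $\mathcal D_0$ is strategyproof, because $f$ is and because the reports outside $A$ are ignored. We claim that it is also Pareto optimal. This is clear when there is a winner. Otherwise the members of $A$ hold the whole cake. Take any Pareto improvement at $w$, and pass whatever it gives to agents outside $A$ to a member of $A$. Then no member of $A$ loses and one gains. The agents outside $A$ still get nothing, so this contradicts the Pareto optimality of $f$.

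By hypothesis $f'$ is winner-take-all. But it divides the cake at any $w$ that agrees with $v$ on $A$, a contradiction.\qed
\end{proof}

\section*{Proof of Theorems~\ref{th:main} and~\ref{th:domain}}

\begin{proof}
Theorem~\ref{th:main} is a special case of Theorem~\ref{th:domain}, so we prove the latter. Take $\Lambda$ from Proposition~\ref{prop:finite}, and let $\mathcal D_0$ consist of the piecewise constant valuations with densities in $\Lambda$.

Suppose that a strategyproof and Pareto optimal algorithm on $\mathcal D_0$ gives two agents expected length at least $\theta>0$ at some profile $v$. The test valuations for $\theta$ belong to $\mathcal D_0$. By Lemma~\ref{lem:table} the table at $v$ is valid, which contradicts Proposition~\ref{prop:finite}. So every such algorithm on $\mathcal D_0$ is winner-take-all. By Lemma~\ref{lem:reduce}, the same holds on every domain in the theorem.

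If agent $i$ won with the report $v_i$ and lost with the report $v_i'$, the other reports being fixed, then an agent with valuation $v_i'$ would gain by reporting $v_i$. So the algorithm is impartial.

Conversely, under an impartial winner-take-all algorithm no agent can change his own piece, so the algorithm is strategyproof. By strict monotonicity, any other outcome is worse for the winner, so it is Pareto optimal.\qed
\end{proof}

\section*{Proof of Corollary~\ref{cor}}

\begin{proof}
Part (i) is Theorem~\ref{th:main} applied to the restriction of the algorithm to hungry valuations.

For (ii), suppose that the winner changes from $i$ to $j\ne i$ when agent $k$ switches from one hungry report to another. By impartiality, $k$ is neither $i$ nor $j$, so he gets nothing in both cases. This violates non-bossiness. It also lets the coalition $\{j,k\}$ misreport so that $j$ gains and $k$ does not lose. Under either hypothesis, then, no single change of report alters the winner. Any two hungry profiles are linked by $n$ such changes.\qed
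\end{proof}

\section*{Proof of Theorem~\ref{th:approx}}

\begin{proof}
Take $\mathcal I$ and $T$ from Proposition~\ref{prop:finite} with $\varepsilon=1$ and $\theta=\sigma/n$. Suppose that the theorem fails. Then for each $s\ge1$ there are a $(1/s)$-strategyproof and $(1/s)$-Pareto optimal algorithm $f_s$ and a profile $v^s$ at which every agent gets expected length less than $1-\sigma$. Record the expected lengths $x^s_{iI}(t)$ as in the table of $f_s$ at $v^s$. Passing to a subsequence, these finitely many numbers converge to limits $x_{iI}(t)$.

The expected length that $f_s$ leaves unallocated is at most $n/s$. Otherwise, sharing it equally would give everybody a gain of more than $1/s$. Hence $x$ is a table. The inequalities in the proof of Lemma~\ref{lem:table} that give (T1) and (T2) hold for $x^s$ up to an error of $1/s$. So $x$ satisfies (T1) and (T2).

Suppose that (T3) fails for $x$ at $t$, and let $B$ be the set of agents with test valuations at $t$. In the improving redistribution, an agent who gains holds a positive length. Let him pass a sufficiently small part of it to each of the other $n-1$ agents. Then, for some $\kappa>0$, every member of $B$ gains more than $\kappa$, and every other agent receives an extra length of more than $\kappa$.

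This redistribution is described by the proportions in which the joint holding of $B$ in each $I$ is shared among the $n$ agents. (If that holding is zero, choose the proportions arbitrarily.) Apply the same proportions to every realization of $f_s$ at $t$, and let the agents outside $B$ keep their old pieces as well. The gains in $B$ and the extra lengths outside $B$ converge to those for $x$, and all densities are at least 1. So for large $s$ every agent gains more than $\kappa>1/s$, a contradiction.

Thus $x$ is valid. At $(*,\dots,*)$ the lengths sum to 1 and each is at most $1-\sigma$. The largest is at least $1/n$, and the others sum to at least $\sigma$. So two agents hold at least $\sigma/n$, contradicting Proposition~\ref{prop:finite}.\qed
\end{proof}

\section*{Proof of Theorem~\ref{th:goods}}

\begin{proof}
Identify the goods with the $m$ intervals of length $1/m$ that partition the cake. An algorithm for the goods is then a cake cutting algorithm for the valuations that are constant on these intervals and have densities in $[1,2]$. Strategyproofness and Pareto optimality have the same meaning in both models.

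Apply Proposition~\ref{prop:finite} with $\varepsilon=1$ and $\theta=\sigma/n$. For $m$ large enough in terms of $n$ and $\sigma$, the test valuations belong to this domain. By Lemma~\ref{lem:table}, at every profile at most one agent gets length $\sigma/n$ or more. The other $n-1$ agents together get less than $\sigma$, and the whole cake is allocated. So one agent gets length at least $1-\sigma$, that is, at least $(1-\sigma)m$ units.\qed
\end{proof}

\end{document}
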